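# On the Exact Value-Oracle Approximability of Coverage with Identical Solar-Powered Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the activation of identical solar-powered sensors under a time-invariant, non-decreasing submodular utility given by a value oracle. Tang et al. gave a deterministic $1/2$-approximation when the recharge-to-discharge ratio $\rho$ or its inverse is an integer. We show that the best possible ratio in their model is**

$$\beta(\rho)=1-\frac{\rho}{1+\rho}\Big(1+\frac1s\Big)^{-s},\qquad s=\max\{\rho,1/\rho\}.$$

**For every fixed $\varepsilon>0$, deterministic hill-climbing achieves $\beta(\rho)-\varepsilon$ in polynomial time, while $\beta(\rho)+\varepsilon$ requires exponentially many queries even with randomization. For all other rational $\rho$, under a sliding-window energy constraint, we identify the best ratio as the value of a finite linear program. It strictly exceeds $\beta(\rho)$ and can also be approached deterministically. For integer $\rho$ the randomized ratio was already known, and our contribution there is the deterministic algorithm.**

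***Index Terms*—Sensor activation, energy harvesting, submodular welfare, derandomization, query complexity.**

## I. Introduction

A solar cell lets a sensor outlive its battery, but the sensor must rest while it recharges. The quality of coverage therefore depends on how the rest periods are staggered. Tang et al. [1] modeled the utility of the active sensors by a submodular function and proved that a greedy schedule obtains half of the optimum. We determine how far this factor can be raised.

Known guarantees: Let $\rho$ be the ratio of recharge time to discharge time, so that a sensor can work a fraction $p=1/(1+\rho)$ of the time. Scheduling one period is submodular maximization over a partition matroid of density $p$. General results thus give $1-1/e-\varepsilon$ deterministically [5], and

$$1-(1-p)^{1/p}=1-\frac{\rho}{1+\rho}\Big(1+\frac1\rho\Big)^{-\rho} \tag{1}$$

with randomization, up to an $o(1)$ term [3]. For integer $\rho$, the ratio (1) is known to be optimal [4]. For $\rho=1$, a deterministic $3/4$ follows from [6]. Apart from the trivial ratio $p$, these are the best previously stated guarantees that we know of.

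Our results are listed below. All of them assume a time-invariant utility given by a value oracle, and a working time made of whole charging periods.

1) *Optimal hill-climbing:* A deterministic algorithm achieves $\beta(\rho)-\varepsilon(1-p)$ with $2^{O(1/\varepsilon)}n^2T^2$ queries, for $n$ sensors and period $T$ (Theorem 4.4). The constant $\beta(\rho)$ is optimal throughout the model of [1]. For every $\rho<1$ it is strictly larger than (1), because $(1+1/s)^s$ increases with $s$.

2) *The exact threshold for every rational $\rho$:* For identical sensors under the sliding-window constraint of Section II, we define a constant $\kappa$ by a linear program. For fixed $\varepsilon$, the ratio $\kappa-\varepsilon$ is achievable in deterministic polynomial time (Theorem 4.6), and $\kappa+\varepsilon$ needs exponentially many queries (Theorem 3.2). Moreover $\kappa\ge\beta(\rho)$, with equality exactly when $\rho$ or $1/\rho$ is an integer (Theorem 4.3). Hence (1) can be beaten for every non-integer rational $\rho$.

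3) *Heterogeneous sensors:* The hill-climbing guarantee extends to sensors with different charging patterns, where $\rho$ is their largest ratio. It holds against every schedule that respects their duty cycles (Theorem 5.1).

We build on Vondrák's symmetry gap [7], the colored local search of Buchbinder and Feldman [5], and the Gaussian derandomization of Adamczyk, Ueltzen and Vondrák [8]. The closest earlier analysis of random assignment is Feldman's [6]. Section VII describes these debts.

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $T_d,\ T_r$ | Discharge and recharge times, in slots |
| $T$ | Period $T_d+T_r$ |
| $\mathcal L$ | Working time, a multiple of $T$ |
| $\rho,\ p$ | $T_r/T_d$ and $T_d/T$ |
| $\mathrm{OPT}$ | Optimal average utility per slot |
| $\bar f(x)$ | Mean of $f$ when each element is kept independently with probability $x$ |

## II. Problem Formulation

### A. Network and Charging Model

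Let $V$ be a set of $n$ sensors, and let $T_d,T_r$ be positive integers. A schedule lists the active sets $S_1,\dots,S_{\mathcal L}$. It is *feasible* if each sensor is active in at most $T_d$ of any $T$ consecutive slots. When $T_d=1$ or $T_r=1$, this is the model of [1]. For other values, this sliding-window rule is our extension of the constraint in their integer program.

A *phase schedule* gives each sensor $v$ a phase $\phi_v\in\mathbb Z_T$ and activates it in slot $t$ when $(t-\phi_v)\bmod T<T_d$. It is always feasible. Starting from full batteries, it never switches on a partly charged sensor. All our algorithms output phase schedules.

### B. Utility Functions

A *utility* is a non-decreasing submodular function $U$ with $U(\emptyset)=0$. We assume $U(V)>0$. Algorithms access $U$ through value queries, and arithmetic has unit cost.

For a set function $f$, write $f(v\mid S)=f(S\cup\{v\})-f(S)$. Its *multilinear extension* $F(\mathbf x)$ is the mean of $f$ when each element $v$ is kept independently with probability $x_v$. If $f$ is submodular, all second partial derivatives of $F$ are nonpositive, so $\bar f(x)=F(x\mathbf 1)$ is a concave polynomial on $[0,1]$. For a utility it is also non-decreasing and vanishes at $0$. Thus

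$$\bar U(x')\ge\min\{1,x'/x\}\,\bar U(x). \tag{2}$$

We use the following form of a standard sampling lemma [10].

*Lemma 2.1:* Let $\psi$ be submodular on $V$ and let $x\in[0,1]$. Let a random set $R$ contain each $v$ with probability $x_v$, not necessarily independently. If $(x_v-x)\psi(v\mid S)\ge0$ for all $v$ and $S$, then

$$\mathbb E\,\psi(R)\ge(1-x)\psi(\emptyset)+x\psi(V).$$

*Proof:* Order $V$ as $v_1,\dots,v_n$ and put $c_i=\psi(v_i\mid\{v_1,\dots,v_{i-1}\})$. Submodularity gives $\psi(R)\ge\psi(\emptyset)+\sum_{v_i\in R}c_i$. Take expectations, and use $x_{v_i}c_i\ge xc_i$ and $\sum_i c_i=\psi(V)-\psi(\emptyset)$. ∎

### C. Problem Statement

The *value* of a schedule is $\frac1{\mathcal L}\sum_tU(S_t)$. We seek a feasible schedule of maximum value $\mathrm{OPT}$.

Take the best period of an optimal schedule, add activations until each sensor has exactly $T_d$, and repeat this period. The result is feasible and optimal, so we always use an optimal schedule of this form. Applying Lemma 2.1 to its active set in a uniformly random slot gives

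$$pU(V)\le \mathrm{OPT}\le U(V). \tag{3}$$

## III. Hardness of the Problem

Let $X$ be the family of $T_d$-element subsets of $[T]=\{1,\dots,T\}$. These are the activation patterns available to one sensor. Put $X_t=\{u\in X:t\in u\}$ and define

$$\kappa=\kappa(T_d,T_r)=\min\Big\{\bar f(p):\ f\text{ is a utility on }X,\ \ \frac1T\sum_{t=1}^Tf(X_t)=1\Big\}. \tag{4}$$

This is a linear program in the values of $f$. The function $f(S)=|S|/(p|X|)$ is feasible and shows $\kappa\le1$. The feasible region is bounded because $f(X)\le\sum_tf(X_t)=T$, so the minimum is attained. Our algorithms never need to solve (4).

We need the following known result, stated here for transitive groups.

*Lemma 3.1 (Vondrák [7, Lemmas 3.1 and 3.2]):* Let $f$ be a utility on $X$ that is invariant under a transitive permutation group, and let $F$ be its multilinear extension. For every $\xi>0$ there are $\delta>0$ and $\hat F:[0,1]^X\to\mathbb R_{\ge0}$ such that:

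1. $|\hat F-F|\le\xi$ everywhere.
2. $\hat F(\mathbf x)=\hat F(\mu\mathbf 1)$ whenever all coordinates of $\mathbf x$ are within $\delta$ of their mean $\mu$.
3. For any partition of a finite set into equal classes $(V_u)_{u\in X}$, the function $S\mapsto\hat F(\mathbf x(S))$ is non-decreasing and submodular, where $\mathbf x(S)_u=|S\cap V_u|/|V_u|$.

*Theorem 3.2:* Fix $T_d$, $T_r$, $\mathcal L$ and $\varepsilon>0$. Any algorithm, possibly randomized, whose expected value is at least $(\kappa+\varepsilon)\mathrm{OPT}$ for every utility makes $e^{\Omega(n)}$ queries in the worst case.

*Proof:* Average a minimizer of (4) over all permutations of $[T]$. This gives a minimizer $f$ that is invariant under a transitive group on $X$. Apply Lemma 3.1 to $f$.

Let $n$ be a multiple of $|X|$, and split $V$ uniformly at random into equal classes $V_u$. Define

$$U(S)=\hat F(\mathbf x(S))-\hat F(\mathbf 0),\qquad U_0(S)=\hat F\Big(\frac{|S|}n\mathbf 1\Big)-\hat F(\mathbf 0).$$

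Then $U$ is a utility, and $U_0$ does not depend on the partition. Giving pattern $u$ to every sensor in $V_u$ shows that $\mathrm{OPT}\ge1-2\xi$. By Hoeffding's inequality for sampling without replacement, a fixed set $S$ has $U(S)\ne U_0(S)$ with probability at most $\omega=2|X|e^{-2\delta^2n/|X|}$.

Fix the random bits of an algorithm that makes at most $q$ queries. With $\mathcal L$ further queries, we may assume that it queries its own output sets. Answering by $U_0$ produces a query sequence independent of the partition. Hence, except with probability $(q+\mathcal L)\omega$, the run on $U$ receives exactly the same answers.

In that event the output has value

$$\frac1{\mathcal L}\sum_tU_0(S_t)\le\frac1{\mathcal L}\sum_t\bar f(|S_t|/n)+2\xi\le\bar f(p)+2\xi .$$

The last step holds because $\bar f$ is concave and non-decreasing, and feasibility bounds the average of $|S_t|/n$ by $p$.

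So for some partition the expected ratio is at most $(\kappa+2\xi)/(1-2\xi)+(q+\mathcal L)\omega$. Choose $\xi$ so that the first term is at most $\kappa+\varepsilon/2$. Then $q+\mathcal L\ge\varepsilon/(2\omega)=e^{\Omega(n)}$. ∎

## IV. Scheduling Scheme

### A. A Common Form for $\rho\ge1$ and $\rho<1$

If $\rho\ge1$, call the active sensors of a slot *marked* and let $\psi=U$. If $\rho<1$, call the inactive sensors marked and let $\psi(S)=U(V\setminus S)$. In both cases $\psi$ is submodular, and the utility of a slot is $\psi$ of its marked set. In a phase schedule and in our optimal schedule, each sensor is marked in a fraction $r=\min\{p,1-p\}$ of the slots. Put

$$m=1/r,\qquad \gamma=1-(1-r)^{m-1},\qquad \Delta=\mathrm{OPT}-pU(V),$$

$$\sigma=\psi(V)-\psi(\emptyset),\qquad \lambda(x)=\psi(\emptyset)+x\sigma .$$

Then $m=1+\max\{\rho,1/\rho\}$, $\lambda(r)=pU(V)$, and $\beta(\rho)=1-(1-p)(1-\gamma)$. By (3) we have $0\le\Delta\le(1-p)\mathrm{OPT}$, so

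$$pU(V)+\gamma\Delta=\mathrm{OPT}-(1-\gamma)\Delta\ge\beta(\rho)\,\mathrm{OPT}. \tag{5}$$

Giving all sensors the same phase yields the value $pU(V)$. Thus $\Delta$ is the most that staggering can gain, and we aim to collect a fraction $\gamma$ of it.

*Lemma 4.1:* Let $R$ contain each sensor with probability $x$, not necessarily independently. Then

$$r\,\mathbb E\sum_{v\notin R}\psi(v\mid R)\ \ge\ (1-x)(\Delta+r\sigma)-\big(\mathbb E\psi(R)-\lambda(x)\big).$$

*Proof:* Let $O$ be the marked set of the optimal schedule in a uniformly random slot, independent of $R$. It contains each sensor with probability $r$, and $\mathbb E\psi(O)=\mathrm{OPT}$. The left side therefore equals

$$\mathbb E\sum_{v\in O\setminus R}\psi(v\mid R)\ \ge\ \mathbb E\psi(O\cup R)-\mathbb E\psi(R).$$

For each fixed $O$, apply Lemma 2.1 to $S\mapsto\psi(O\cup S)$. This gives $\mathbb E\psi(O\cup R)\ge(1-x)\mathrm{OPT}+x\psi(V)$. Now substitute $\mathrm{OPT}=\Delta+r\sigma+\psi(\emptyset)$. ∎

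### B. Random Phases

*Theorem 4.2:* Independent uniform phases give expected value $\bar U(p)$. This value satisfies $\bar U(p)\ge\kappa\,\mathrm{OPT}$ and $\bar U(p)\ge pU(V)+\gamma\Delta$.

*Proof:* In each slot the sensors are active independently with probability $p$, so the expected value is $\bar U(p)=\bar\psi(r)$.

Let $V_u$ be the set of sensors with pattern $u$ in the optimal schedule, and put $f(Y)=U(\bigcup_{u\in Y}V_u)$. Then $f/\mathrm{OPT}$ is feasible in (4), so $\bar f(p)\ge\kappa\,\mathrm{OPT}$. The quantity $\bar f(p)$ samples whole classes. One class at a time, replace this by independent sampling of the members of the class. By Lemma 2.1, conditioned on the other classes, no replacement lowers the expectation. Hence $\bar U(p)\ge\bar f(p)$.

For the second bound, let $A(x)=\bar\psi(x)-\lambda(x)$, so that $A(0)=0$. If $R$ is sampled independently at rate $x$, then $(1-x)\bar\psi'(x)=\mathbb E\sum_{v\notin R}\psi(v\mid R)$. In Lemma 4.1 the terms containing $\sigma$ cancel, leaving

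$$r(1-x)A'(x)+A(x)\ge(1-x)\Delta. \tag{6}$$

Equivalently, $\big(A(x)(1-x)^{-m}\big)'\ge m\Delta(1-x)^{-m}$. Integration gives

$$A(x)\ge\frac m{m-1}\,\Delta\,\big((1-x)-(1-x)^m\big),\qquad 0\le x\le r. \tag{7}$$

At $x=r$ the right side equals $\gamma\Delta$. ∎

*Theorem 4.3:* We have $\kappa\ge\beta(\rho)$. Equality holds if and only if $\rho$ or $1/\rho$ is an integer.

*Proof:* Regard a minimizer $f$ of (4) as a utility on the sensor set $X$. The schedule $X_1,\dots,X_T$ shows that $\mathrm{OPT}\ge1$ for this instance. Theorem 4.2 and (5) give

$$\kappa=\bar f(p)\ge\mathrm{OPT}-(1-\gamma)\Delta\ge\beta(\rho)\,\mathrm{OPT}\ge\beta(\rho).$$

Suppose equality holds throughout. Then $\Delta=(1-p)\mathrm{OPT}>0$, and (7) is tight at $x=r$. By continuity, (6) is tight on all of $[0,r]$, and hence so is (7). Since $A$ is a polynomial, $(1-x)^m$ agrees with a polynomial on an interval. Thus $m$ is an integer, which means that $\rho$ or $1/\rho$ is an integer.

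Conversely, suppose $m$ is an integer. Split $[T]$ into $m$ blocks of size $rT=\min\{T_d,T_r\}$.

Case 1: $\rho\ge1$. Let $Y\subseteq X$ consist of the blocks, and let $f(S)=\min\{1,|S\cap Y|\}$. Then $f(X_t)=1$ for every $t$, and $\bar f(p)=1-(1-p)^m=\beta(\rho)$.

Case 2: $\rho<1$. Let $Y\subseteq X$ consist of the complements of the blocks, and let $f(S)=\min\{1,|S\cap Y|/(m-1)\}$. Again $f(X_t)=1$ for every $t$. Since $mp=m-1$,

$$\bar f(p)=\frac{mp-p^m}{m-1}=1-(1-p)p^{m-1}=\beta(\rho).\qquad ∎$$

### C. Colored Hill-Climbing Scheme

We now replace random sampling by a local search whose stopping condition yields a discrete version of (6).

Let $0<\varepsilon<1$ and $\ell=\lceil2/\varepsilon\rceil$. Each sensor carries a *label*, consisting of a phase and a color in $[\ell]$. For $0\le k\le\ell$, choose a uniform slot $t\in[T]$ and, independently, a uniform $k$-element set $J$ of colors. Let $R_k$ be the set of sensors that are marked in slot $t$ and have a color in $J$. Define

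$$y_k=1-\frac{rk}\ell,\qquad w_k=\prod_{j=k}^{\ell}\Big(1+\frac1{\ell y_j}\Big)^{-1},\qquad w_{\ell+1}=1,$$

$$\Phi=\sum_{k=1}^\ell\frac{w_k}{k\,y_k}\,\mathbb E\psi(R_k).$$

The potential $\Phi$ can be computed exactly from $T2^\ell$ queries.

**Algorithm 1** Colored Hill-Climbing

**Input:** $V$, $T_d$, $T_r$, an oracle for $U$, and $\varepsilon$.
**Output:** A phase schedule.

```
τ := ε p (1 − p) U(V) / 2
give every sensor an arbitrary label
while relabeling some single sensor raises Φ by more than τ/n do
    perform that relabeling
end while
return the phases
```

*Theorem 4.4:* Algorithm 1 makes $2^{O(1/\varepsilon)}n^2T^2$ queries and runs in time $2^{O(1/\varepsilon)}\mathrm{poly}(n,T)$. Its schedule has value at least

$$pU(V)+\gamma\Delta-\varepsilon(1-p)\mathrm{OPT}\ \ge\ \big(\beta(\rho)-\varepsilon(1-p)\big)\mathrm{OPT}.$$

*Proof:* Since $y_k\ge1/2$ and $w_k\le1$, we have $0\le\Phi\le2\ell U(V)$. Also $p(1-p)\ge1/(2T)$, so there are at most $8\ell nT/\varepsilon$ relabelings. To find one, it suffices to query the $T2^\ell$ sets appearing in $\Phi$ and all sets differing from them in one sensor. This proves the complexity bounds.

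Consider the final labels and put $A_k=\mathbb E\psi(R_k)-\lambda(rk/\ell)$. Then $A_0=0$, and the value of the output is $pU(V)+A_\ell$.

Suppose the label of a single sensor $v$ is redrawn uniformly. For every fixed $(t,J)$, the sensor then belongs to $R_k$ with probability $rk/\ell$. The expected change in $\mathbb E\psi(R_k)$, summed over all $v$, is therefore

$$D_k=\frac k\ell\,r\,\mathbb E\sum_{v\notin R_k}\psi(v\mid R_k)\;-\;y_k\,\mathbb E\sum_{v\in R_k}\psi(v\mid R_k\setminus\{v\}). \tag{8}$$

The stopping condition gives $\sum_k\frac{w_k}{ky_k}D_k\le\tau$.

The set $R_k$ contains each sensor with probability $rk/\ell$. By Lemma 4.1, the first term of (8) is at least $\frac k\ell\big(y_k(\Delta+r\sigma)-A_k\big)$.

For the second term, let $C$ be the part of $R_k$ having a given color in $J$. Submodularity gives

$$\sum_{v\in C}\psi(v\mid R_k\setminus\{v\})\le\psi(R_k)-\psi(R_k\setminus C).$$

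Deleting a uniformly chosen color from $J$ leaves a set distributed as $R_{k-1}$. Summing over the $k$ colors of $J$ thus gives

$$\mathbb E\sum_{v\in R_k}\psi(v\mid R_k\setminus\{v\})\le k\Big(A_k-A_{k-1}+\frac{r\sigma}\ell\Big).$$

Substituting both bounds in (8) cancels $\sigma$ and yields

$$\frac{w_k}{ky_k}D_k\ \ge\ w_k\Big[\frac\Delta\ell-\Big(1+\frac1{\ell y_k}\Big)A_k+A_{k-1}\Big]=\frac{w_k\Delta}\ell-w_{k+1}A_k+w_kA_{k-1}.$$

The sum over $k$ telescopes, so

$$A_\ell\ge\frac\Delta\ell\sum_{k=1}^\ell w_k-\tau. \tag{9}$$

Bernoulli's inequality gives

$$1+\frac1{\ell y_j}\le\Big(1+\frac r{\ell y_j}\Big)^m=\Big(\frac{y_{j-1}}{y_j}\Big)^m,$$

and hence $w_k\ge(y_\ell/y_{k-1})^m$. The function $z\mapsto\big(\frac{1-r}{1-rz}\big)^m$ is increasing on $[0,1]$ with values in $[0,1]$. Its left Riemann sum therefore satisfies

$$\frac1\ell\sum_{k=1}^\ell \Big(\frac{y_\ell}{y_{k-1}}\Big)^m\ge\int_0^1\Big(\frac{1-r}{1-rz}\Big)^mdz-\frac1\ell=\gamma-\frac1\ell .$$

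By (3), both $\Delta/\ell$ and $\tau$ are at most $\frac\varepsilon2(1-p)\mathrm{OPT}$. The theorem follows from (9) and (5). ∎

Theorems 3.2, 4.3 and 4.4 together settle the model of [1].

### D. Reaching $\kappa$ for Every Rational $\rho$

When neither $\rho$ nor $1/\rho$ is an integer, random phases guarantee more than $\beta(\rho)$. To match them deterministically, we search a fixed list of schedules. The next lemma adapts the construction of [8] to assignments with $K$ possible values.

*Lemma 4.5:* Fix an integer $K\ge2$ and $0<\varepsilon<1/4$. In deterministic time polynomial in $n$, and without queries, one can build a list $\mathcal H$ of maps $V\to[K]$ with the following property. There is a probability distribution on $\mathcal H$ such that, for every utility $U$ and every $I\subseteq[K]$,

$$\mathbb E_h\,U\big(h^{-1}(I)\big)\ge(1-4\varepsilon)\,\bar U(|I|/K).$$

*Proof:* See the Appendix. ∎

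*Theorem 4.6:* For every fixed $\varepsilon>0$, a deterministic algorithm with running time polynomial in $n$ and $T$ finds a phase schedule of value at least $(\kappa-\varepsilon)\mathrm{OPT}$.

*Proof:* We obtain $\kappa-5\varepsilon$ for $\varepsilon<1/4$, which suffices after rescaling $\varepsilon$.

Case 1: $p<\varepsilon$. Let $Y\subseteq X$ consist of $k=\lfloor1/p\rfloor$ disjoint patterns. The function $\min\{1,|S\cap Y|\}/(kp)$ is feasible in (4), so

$$\kappa\le\frac{1-(1-p)^k}{kp}\le\frac{1-(1-p)^{1/p}}{1-p}=\frac{\beta(\rho)}{1-p}.$$

Thus $\beta(\rho)\ge\kappa-\varepsilon$, and Algorithm 1 achieves $\kappa-2\varepsilon$.

Case 2: $p\ge\varepsilon$. Take $K=\lceil\varepsilon^{-2}\rceil$. For each $h\in\mathcal H$, evaluate the schedule with phases $\phi_v=\lfloor h(v)T/K\rfloor \bmod T$, and return the best one.

The active set in slot $t$ is $h^{-1}(I_t)$, where $I_t$ consists of those $j$ for which $jT/K$ lies, modulo $T$, in a certain half-open interval of length $T_d$. Hence $|I_t|\ge\lfloor pK\rfloor$, and $|I_t|/K\ge p-\varepsilon^2\ge(1-\varepsilon)p$. By Lemma 4.5, (2) and Theorem 4.2, the expected value over $h$ is at least

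$$(1-4\varepsilon)(1-\varepsilon)\bar U(p)\ge(\kappa-5\varepsilon)\mathrm{OPT}.$$

The best schedule on the list does at least as well. ∎

*Remark:* For $T_r=1$ and $T\ge3$, our ratio cannot follow from any result that uses only the density $1-1/T$ of the matroid. In the spirit of [15], maximize

$$2\min\{1,|S\cap\{1,2\}|\}+|S\setminus\{1,2\}|$$

over $S\subseteq[T]$ with $|S|\le T-1$. The optimum is $T$. A feasible fractional point with $x_1=x_2=1-z$ loses at least $2z^2+\max\{0,1-2z\}\ge1/2$. By the symmetry-gap theorem [7, Theorem 1.8], beating $1-\frac1{2T}$ by a constant under cardinality constraints of this density takes exponentially many queries. In contrast,

$$\beta(\rho)=1-\frac1T\Big(1-\frac1T\Big)^{T-1}>1-\frac1{2T}.$$

## V. Discussion on Other Charging Models

Tang et al. leave open the cases of heterogeneous sensors and of activation before a full recharge. Let sensor $v$ have its own positive integers $T_d(v)$ and $T_r(v)$, whose sum $T_v$ divides $\mathcal L$. Put $p_v=T_d(v)/T_v$, $p=\min_vp_v$ and $\rho=1/p-1$. Let $\mathrm{OPT}^*$ be the best value among *all* schedules that activate each $v$ in at most $p_v\mathcal L$ slots.

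*Theorem 5.1:* Run Algorithm 1 with phases $\phi_v\in\mathbb Z_{T_v}$ and with $t$ uniform in $[\mathcal L]$. It makes $2^{O(1/\varepsilon)}n^2\mathcal L^2$ queries and returns a phase schedule of value at least $\big(\beta(\rho)-\varepsilon(1-p)\big)\mathrm{OPT}^*$.

*Proof:* Define the quantities of Section IV-A from $p$, $\rho$ and $\mathrm{OPT}^*$. We may assume that the benchmark schedule activates each $v$ exactly $p_v\mathcal L$ times. Lemma 2.1 then gives (3).

Let $r_v$ be the fraction of slots in which $v$ is marked. If $\rho\ge1$, then $r_v\ge r$ and $\psi$ is non-decreasing. If $\rho<1$, then $r_v\le r$ and $\psi$ is non-increasing. In both cases

$$(r_v-r)\,\psi(v\mid S)\ge0\quad\text{for all }v,S. \tag{10}$$

Now $R_k$ contains $v$ with probability $r_vk/\ell$, and (8) becomes

$$D_k=\frac k\ell\,\mathbb E\sum_{v\notin R_k}r_v\psi(v\mid R_k)-\mathbb E\sum_{v\in R_k}\Big(1-\frac{r_vk}\ell\Big)\psi(v\mid R_k\setminus\{v\}).$$

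By (10), Lemma 2.1 applies to $S\mapsto\psi(O\cup S)$ and $R_k$ with $x=rk/\ell$. The proof of Lemma 4.1 therefore bounds the first term exactly as before. Also by (10), replacing $1-r_vk/\ell$ by $y_k$ can only increase the subtracted sum. The rest of the proof of Theorem 4.4 is unchanged, with $\mathcal L$ in place of $T$ in the counts. ∎

This benchmark also covers partial recharging in two cases. Suppose an active slot drains $1/T_d(v)$ of the battery and an inactive slot restores at most $1/T_r(v)$. The number $N_v$ of active slots then satisfies $N_v/T_d(v)\le1+(\mathcal L-N_v)/T_r(v)$, that is,

$$N_v\le p_v\mathcal L+T_d(v)T_r(v)/T_v .$$

If $T_d(v)=1$ or $T_r(v)=1$, the last term is below $1$, so $N_v\le p_v\mathcal L$ by integrality. If the sensor must finish with at least its initial charge, the last term is absent.

## VI. Evaluation

Table II compares proved worst-case ratios, omitting $\varepsilon$ and $o(1)$ terms. We ran no experiments. The row $\rho=3$ is the testbed setting of [1].

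TABLE II. WORST-CASE RATIOS

| $\rho$ | Bound of [1] | $\max\{1-1/e,\ p\}$, deterministic | Bound (1), randomized | This paper, deterministic and optimal |
|---|---|---|---|---|
| 3 | 0.5 | 0.632 | 0.684 | **0.684** |
| 2 | 0.5 | 0.632 | 0.704 | **0.704** |
| 1/2 | 0.5 | 0.667 | 0.808 | **0.852** |
| 1/3 | 0.5 | 0.750 | 0.843 | **0.895** |
| 1/9 | 0.5 | 0.900 | 0.923 | **0.961** |

As $\rho\to0$, the loss $1-\beta(\rho)$ is smaller than the loss in (1) by a factor tending to $e$.

## VII. Related Work

Abrams, Goel and Plotkin [13] obtained $1-1/e$ for dividing sensors among slots under explicit coverage utilities. Our lower bound concerns value oracles and does not rule out better ratios for such special classes. For $T_d=1$, the problem of [1] is submodular welfare with identical bidders. Vondrák [2] obtained $1-1/e$ for submodular welfare and noted that random assignment suffices for identical bidders. Feldman, Naor and Schwartz [3] proved (1), which matches the hardness result of [4] for integer $\rho$. Filmus, Schwartz and Smal [15] studied density-dependent ratios under a cardinality constraint. Papadigenopoulos and Caramanis [14] treated heterogeneous delays with $T_d(v)=1$ and obtained a randomized, asymptotic $1-1/e$.

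Feldman [6] proved that random assignment achieves $1-(1-1/k)^{k-1}$ for $k$ identical nonnegative submodular bidders. This is our constant $\gamma$ at $m=k$. When $T_d=1$ or $T_r=1$, the second bound of Theorem 4.2 can also be derived from his theorem by subtracting a suitable modular function from $\psi$. Our proof is modeled on the correlation-gap argument of Calinescu et al. [12]. It covers non-integer $m$ and identifies the cases of equality.

Non-oblivious local search for submodular functions was developed by Filmus and Ward [11]. The potential over unions of color classes is due to Buchbinder and Feldman [5], who later also derandomized continuous greedy methods [16]. Algorithm 1 uses their form of potential. Its period-dependent weights and its comparison with the baseline $pU(V)$ give the sharper ratio. Gaussian comparison with nearly orthogonal vectors, followed by discretization in logarithmic dimension, is due to Adamczyk, Ueltzen and Vondrák [8]. Chen et al. [9] extended it to general dense probabilities. We claim no novelty for that technique.

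## VIII. Conclusion

For identical sensors with a time-invariant value-oracle utility, the approximation threshold under the sliding-window rule is $\kappa$, with or without randomization. In the model of [1] it equals $\beta(\rho)$. We do not know a closed form for $\kappa$ in the remaining cases. We also leave open the exact threshold for a prescribed mixture of different sensor types.

## Appendix

*Proof of Lemma 4.5:* Set

$$\eta=\frac{\varepsilon}{K^3},\quad \delta=\Big(\frac{\eta}{2K}\Big)^2,\quad d=\Big\lceil\frac{2\ln(2n)}{\delta^2}\Big\rceil,\quad Q=\Big\lceil\frac{\sqrt{K/\varepsilon}}\eta\Big\rceil,\quad M=\Big\lceil\frac{(Q+1)K}\varepsilon\Big\rceil.$$

*The list.* Choose unit vectors $e_v\in\{\pm d^{-1/2}\}^d$, one per sensor, with $\langle e_u,e_v\rangle\le\delta$ for $u\ne v$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-\delta^2d/2}\le1/(2n)$ of the candidates. So greedy selection among the $2^d=\mathrm{poly}(n)$ candidates succeeds.

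For $z=(z_1,\dots,z_K)\in(\mathbb Z^d)^K$, let $h_z(v)$ be the least $j$ maximizing $\langle z_j,e_v\rangle$. Let $\mathcal H=\{h_z:\|z\|_1\le MKd\}$. The number of such $z$ is at most

$$2^{Kd}\binom{(M+1)Kd}{Kd}\le\big(2e(M+1)\big)^{Kd}=\mathrm{poly}(n).$$

*The distribution.* Draw independent standard Gaussian vectors $g_1,\dots,g_K\in\mathbb R^d$. Obtain $z_j$ by rounding each coordinate of $Qg_j$ to an adjacent integer, independently and without bias. Output $h_z$ if $\|z\|_1\le MKd$, and $h_0$ otherwise.

The claim is trivial for $I=\emptyset$ and $I=[K]$. Fix any other $I$, and let $x=|I|/K\ge1/K$. For a real matrix $G$ indexed by $V\times[K]$, define

$$S(G)=\Big\{v:\ \max_{j\in I}G_{vj}>\max_{j\notin I}G_{vj}+\eta\Big\}.$$

We use the two matrices $G_{vj}=\langle g_j,e_v\rangle$ and $G'_{vj}=\sqrt\delta\,W_j+\sqrt{1-\delta}\,N_{vj}$, where all $W_j$ and $N_{vj}$ are fresh independent standard Gaussians.

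*Step 1: $\mathbb EU(S(G))\ge\mathbb EU(S(G'))$.* Both matrices have independent columns, so we replace one column at a time.

Fix all columns except column $j$, and call that column $y$. Each sensor is then always in $S$, never in $S$, or in $S$ according to a threshold test on $y_v$. All these tests have the form $y_v>\theta_v$ if $j\in I$, and $y_v<\theta_v$ if $j\notin I$.

Let $\varphi(y)$ be the mean of $U(S)$ after independent $N(0,\zeta^2)$ noise is added to each $y_v$. Then $\varphi$ is the multilinear extension of $U$ evaluated at smooth probabilities $\pi_v(y_v)$, all monotone in the same direction. Hence $\partial_u\partial_v\varphi\le0$ for $u\ne v$.

Let $Y$ and $Y'$ be the $j$th columns of $G$ and $G'$. Their entries have unit variance, so the Gaussian interpolation formula behind Slepian's inequality gives

$$\mathbb E\varphi(Y)-\mathbb E\varphi(Y')=\frac12\int_0^1\sum_{u\ne v}\big(\langle e_u,e_v\rangle-\delta\big)\,\mathbb E\,\partial_u\partial_v\varphi\big(\sqrt a\,Y+\sqrt{1-a}\,Y'\big)\,da\ \ge 0 .$$

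Ties in the threshold tests have probability zero. Letting $\zeta\to0$ and using bounded convergence proves the step.

*Step 2: $\mathbb EU(S(G'))\ge(1-2\varepsilon)\bar U(x)$.* Given $W$, the sensors belong to $S(G')$ independently with a common probability $\pi$. Put $b=\eta+2\sqrt\delta\max_j|W_j|$. Then $\mathbb Eb\le\eta+2K\sqrt\delta=2\eta$.

A sensor $v$ belongs to $S(G')$ whenever its largest $N_{vj}$ has $j\in I$ and all gaps $\sqrt{1-\delta}\,|N_{vj}-N_{vj'}|$, for $j\ne j'$, exceed $b$. The first event has probability $x$. Each signed gap is a Gaussian of variance at least $1$, so its absolute value is at most $b$ with probability at most $b$. Thus $\pi\ge x-K^2b$.

By (2), $\bar U(\pi)\ge(1-K^3b)\bar U(x)$. Taking expectations over $W$ proves the step.

*Step 3: rounding.* Given $g_1,\dots,g_K$, each error $\langle z_j/Q-g_j,e_v\rangle$ has mean zero and variance at most $1/(4Q^2)$. By Chebyshev's inequality, the $K$ errors of a fixed sensor are all below $\eta/2$ in absolute value with probability at least $1-K/(Q\eta)^2\ge1-\varepsilon$.

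So each $v\in S(G)$ has $h_z(v)\in I$ with conditional probability at least $1-\varepsilon$. Lemma 2.1 on the ground set $S(G)$, together with monotonicity, gives

$$\mathbb EU\big(h_z^{-1}(I)\big)\ge(1-\varepsilon)\,\mathbb EU(S(G))\ge(1-3\varepsilon)\bar U(x).$$

*Step 4: truncation.* We have $\mathbb E\|z\|_1\le(Q+1)Kd$. By Markov's inequality, $\|z\|_1>MKd$ with probability at most $\varepsilon/K$. Replacing $h_z$ by $h_0$ on this event costs at most $\varepsilon U(V)/K\le\varepsilon\bar U(x)$, by (2). The expected utility is therefore at least $(1-4\varepsilon)\bar U(x)$. ∎
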